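\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}

\title{Leximin with Caps: Approximately Fair and Pareto-Optimal\\ Allocation of Chores among Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For indivisible chores with normalized additive costs, the leximin solution is proportional up to one chore (PROP1) and Pareto-optimal (PO) when there are three or four agents, but it can be far from PROP1 when there are many. We show that leximin with instance-dependent caps and priorities combines exact PO with constant-factor fairness for any number $n$ of agents, whose costs may be distinct and non-additive. For superadditive costs, it finds a PO allocation that is PROP1 within a factor of $n/\lceil n/2\rceil\le 2$. This factor is optimal for every $n\ge2$: no rule can do better, even for identical agents. For monotone subadditive costs, it finds a PO allocation in which every agent pays at most twice her max-min share, or no more than for one of her own chores. This factor is also optimal. For positive additive costs, it finds a PO allocation that is both $2$-PROPX and $4$-epistemic EFX. The results are existence theorems; we do not give a polynomial-time algorithm.
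\end{abstract}

\section{Introduction}

When a group divides work among its members, it wants a division that is both fair and efficient. The cost of work is often not additive. Fatigue and scheduling conflicts make two tasks harder together than apart, and shared preparation makes them easier. Most of what is known about fair and efficient allocation of chores, however, assumes additive costs and relies on market prices.

\citet{ChenLiu} proposed a route that needs no prices. They generalized the leximin solution so that it compares tuples of objectives, and asked how fair it can be when chores are involved. They obtained proportionality up to one chore (PROP1) together with Pareto-optimality (PO) for three or four additive agents, as well as envy-based guarantees for general but identical valuations. They also showed that ordinary leximin can violate PROP1 with five agents. A variant of their example shows that the violation grows with the number $n$ of agents. Let three chores cost $4,4,12$ to the first agent and $9,9,2$ to everyone else. Leximin gives the first two chores to the first agent. After dropping one of them, she still pays $n/5$ times her proportional share. This leads to our question: \emph{how much fairness is compatible with Pareto-optimality when there are many agents and their costs are neither identical nor additive?}

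One cannot simply take a fair allocation and apply Pareto improvements. An agent who does a single very costly chore is treated fairly up to one chore. An improvement may replace that chore by many smaller ones, and then she is not. In this paper, we construct objectives for the generalized leximin solution that rule out such trades. They give tight answers to the question, in terms of shares, for both superadditive and subadditive costs. They also give new guarantees for additive costs.

\subsection{Related work}

PROP1 was introduced by \citet{Conitzer}. For additive goods, maximizing Nash welfare gives envy-freeness up to one item (EF1) and PO \citep{Caragiannis19}. \citet{Andersen} showed that the same rule is PROP1 for monotone submodular goods, and that PROP1 and PO can be incompatible beyond that class. For additive chores, \citet{AMS} obtained PROP1 and PO for any number of agents, and \citet{Mahara} obtained EF1 and PO. \citet{Eckart} studied other welfare objectives on normalized additive costs.

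Fairness up to \emph{any} chore is harder to combine with efficiency, even for additive costs. Proportionality up to any chore (PROPX) is always attainable on its own. For positive costs, it is compatible with PO when there are two agents, or when costs are lexicographic or bivalued \citep{Aziz24}. \citet{AzizLi} showed that it is incompatible with PO when shares are unequal. Envy-freeness up to any chore (EFX) may be unattainable, and it conflicts with PO even for positive bivalued costs \citep{HeTao}. Constant-factor EFX allocations exist \citep{GMQ,GM}, but these general results do not provide PO. Epistemic EFX, due to \citet{Caragiannis23}, lets each agent rearrange the items of the others before she makes her comparisons. We know of no earlier result that combines PO with a constant-factor approximation of PROPX or epistemic EFX for all positive additive costs.

Beyond additive costs, EF1 and PO are compatible for supermodular costs with binary marginals \citep{Barman}. For wider classes, the results we know are negative. EFX allocations need not exist for superadditive costs \citep{CS}. For subadditive costs, PROP1 cannot be approximated within a factor better than $n$ \citep{LWZ}. Even for two agents with coverage costs, no approximation of EF1 is compatible with PO \citep{CN}.

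We use several known ideas. The generalized leximin solution is that of \citet{ChenLiu}. Our max-min share is the cost version of the minMax guarantee of \citet{BM}. Lemma~\ref{lem:knife} is a variant of the last-diminisher procedure of Banach and Knaster \citep{Steinhaus}. Setting aside a group that violates Hall's condition is familiar from lone-divider arguments \citep{AHS}. Lemma~\ref{lem:leximin} rotates single chores along cycles, as \citet{AzizLi} do for additive instances with at most $n$ chores.

\subsection{Our contribution}

All of our results hold for any number of agents with distinct costs, and PO is always exact.
\begin{itemize}
\item In Section~\ref{sec:caps}, we introduce \emph{separations}. A separation sets aside a few chores, to be done one per agent, that none of the agents responsible for the other chores can afford. We show how to turn a separation into a leximin objective whose optimum is fair and PO.
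\item In Section~\ref{sec:prop1}, we prove an ordinal guarantee for arbitrary monotone costs. For superadditive costs, it yields an $n/\lceil n/2\rceil$-PROP1 and PO allocation. We show that this factor is optimal for every $n\ge2$.
\item In Section~\ref{sec:efx}, we construct a second kind of separation. For monotone subadditive costs, it yields a PO allocation in which every agent pays at most twice her max-min share or no more than for one of her own chores, and the factor $2$ is optimal. For positive additive costs, it yields an allocation that is $2$-PROPX, $4$-epistemic EFX and PO.
\end{itemize}

\section{Model}
\label{sec:model}

There is a set $\N$ of $n\ge2$ agents and a finite set $\M$ of chores. Agent $i$ has a cost function $c_i:2^{\M}\to\mathbb{R}_{\ge0}$ with $c_i(\emptyset)=0$. Costs are always \emph{monotone}: $c_i(S)\le c_i(T)$ whenever $S\subseteq T$. They have \emph{nonzero marginals} if this inequality is strict whenever $S\subsetneq T$. We write $c_i(e)$ for $c_i(\{e\})$, and $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$.

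A cost function $c$ is \emph{superadditive} if $c(S\cup T)\ge c(S)+c(T)$ for all disjoint $S$ and $T$. It is \emph{subadditive} if the reverse inequality always holds, and \emph{additive} if both do. Supermodular costs are superadditive, and submodular costs are subadditive. An additive cost function is \emph{positive} if every chore has positive cost.

An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $\M$ into bundles, one for each agent. Parts of a partition may be empty.

\subsection{Fairness notions}

\begin{definition}[PROP1 and PROPX]
An allocation $A$ is $\alpha$-PROP1 if every agent $i$ with $A_i\neq\emptyset$ has $c_i(A_i-e)\le\alpha\,c_i(\M)/n$ for some $e\in A_i$. It is $\alpha$-PROPX if this holds for every $e\in A_i$.
\end{definition}

\begin{definition}[EFX and epistemic EFX]
An allocation $A$ is $\alpha$-EFX for agent $i$ if $c_i(A_i-e)\le\alpha\,c_i(A_j)$ for all $j\ne i$ and $e\in A_i$. It is $\alpha$-epistemic EFX if for every agent $i$ there is an allocation $B$ with $B_i=A_i$ that is $\alpha$-EFX for $i$.
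\end{definition}

The next benchmark is meaningful for all monotone costs. It is the cost that an agent can guarantee by choosing first from $k$ bundles, however they were formed.

\begin{definition}[Max-min share]
For $k\ge1$, let
\[
\mu_i^k=\max_{(P_1,\dots,P_k)}\ \min_{1\le\ell\le k}c_i(P_\ell),
\]
where the maximum is over partitions of $\M$ into $k$ parts. The max-min share of agent $i$ is $\mu_i^n$.
\end{definition}

This differs from the usual maximin share for chores, which minimizes the cost of the costliest part. By monotonicity,
\begin{equation}\label{eq:packing}
\text{there are no $k$ pairwise disjoint sets that each cost agent $i$ more than $\mu_i^k$.}
\end{equation}
For superadditive costs, $\mu_i^k\le c_i(\M)/k$.

All of our guarantees have the following form.

\begin{definition}[Bounded allocation]
Let $t=(t_1,\dots,t_n)$ be nonnegative thresholds. An allocation $A$ is $t$-bounded if every agent $i$ has
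\[
c_i(A_i)\le t_i\qquad\text{or}\qquad c_i(A_i)=c_i(e)\ \text{ for some } e\in A_i .
\]
\end{definition}

With nonzero marginals, the second alternative says that agent $i$ does exactly one chore.

\begin{definition}[PO]
An allocation $B$ is a Pareto improvement of $A$ if $c_i(B_i)\le c_i(A_i)$ for every $i$, with at least one strict inequality. An allocation is PO if it has no Pareto improvement.
\end{definition}

\subsection{The leximin solution}

Following \citet{ChenLiu}, give each agent an objective $f_i$ that maps bundles to tuples of real numbers. Tuples are ordered lexicographically. For an allocation $A$, list the tuples $f_1(A_1),\dots,f_n(A_n)$ in nondecreasing order. A \emph{leximin allocation with respect to $f$} is an allocation whose list is lexicographically largest.

We use one elementary fact. If no entry of a list decreases and some entry increases, then the sorted list increases lexicographically.

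\section{Leximin with caps}
\label{sec:caps}

Fix nonnegative thresholds $t$. We say that agent $i$ can \emph{afford} a set $S$ if $c_i(S)\le t_i$.

\begin{definition}[Separation]
A separation for $t$ is a pair $(R,T)$, with $R\subseteq\N$ and $T\subseteq\M$, such that
\begin{enumerate}
\item[(S1)] $|T|\le n-|R|$;
\item[(S2)] no agent in $R$ can afford any chore in $T$;
\item[(S3)] $\M\setminus T$ can be divided among the agents in $R$ so that each can afford her bundle.
\end{enumerate}
\end{definition}

Conditions (S1) and (S3) give a $t$-bounded allocation. Condition (S2) is what allows us to add PO.

\begin{lemma}\label{lem:leximin}
For arbitrary monotone costs, if there is a separation for $t$, then there is an objective $f$ such that every leximin allocation with respect to $f$ is $t$-bounded and PO.
\end{lemma}

\begin{proof}
Let $(R,T)$ be a separation and let $D=\N\setminus R$. We first build a reference allocation $X$. The agents in $R$ divide $\M\setminus T$ as in (S3). The agents in $D$ divide $T$ with at most one chore each, which is possible by (S1). Among such divisions of $T$, we take one that minimizes $\sum_{i\in D}c_i(X_i)$. The \emph{cap} of agent $i$ is
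\[
\kappa_i=t_i\ \text{ if } i\in R,\qquad \kappa_i=c_i(X_i)\ \text{ if } i\in D .
\]

Form a directed graph on $D$ with an arc $i\to j$ whenever $c_i(X_j)\le\kappa_i$. Every arc on a directed cycle satisfies this with equality. Otherwise, rotating the bundles along the cycle would lower the total cost. The \emph{rank} $\rho_i$ of an agent $i\in D$ is the number of agents reachable from $i$, including $i$ herself. Agents in $R$ have rank $0$. The ranks have two properties:
\begin{enumerate}
\item[(a)] if $e\in X_j$ and $c_i(e)\le\kappa_i$, then $\rho_j\le\rho_i$;
\item[(b)] if moreover $i\in D$ and $\rho_j=\rho_i$, then $c_i(e)=\kappa_i$.
\end{enumerate}
If $j\in R$, then (a) is immediate and (b) is vacuous. If $j\in D$, then $i\in D$ by (S2), and $X_j=\{e\}$ gives an arc $i\to j$. Everyone reachable from $j$ is then reachable from $i$, which proves (a). If the ranks are equal, then $i$ is reachable from $j$. So the arc is a loop or lies on a cycle, which proves (b).

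Define
\[
f_i(S)=\bigl(\mathbf{1}[c_i(S)\le\kappa_i],\ -\rho_i,\ -c_i(S)\bigr),
\]
and let $A$ be a leximin allocation with respect to $f$. The tuple $f_i(S)$ depends only on $c_i(S)$ and increases strictly when that cost falls. Hence $A$ is PO. Since $X$ respects all caps, so does $A$. In particular, $c_i(A_i)\le t_i$ for all $i\in R$.

Now let $i\in D$, and let
\[
Z=\bigcup_{j:\ \rho_j<\rho_i}X_j .
\]
Suppose first that $A_i$ contains a chore $e\notin Z$. By (a) and (b), $c_i(e)=\kappa_i\ge c_i(A_i)$, so $c_i(A_i)=c_i(e)$.

Suppose instead that $A_i\subseteq Z$. Define
\[
B_j=X_j\ \text{ if }\rho_j<\rho_i,\qquad B_j=A_j\setminus Z\ \text{ if }\rho_j\ge\rho_i .
\]
By (a), every agent $j$ with $\rho_j<\rho_i$ has $A_j\subseteq Z$. Thus $B$ is an allocation, and it respects all caps. In the sorted lists of both $A$ and $B$, the agents of rank at least $\rho_i$ come first. None of them pays more in $B$ than in $A$, and $B_i=\emptyset$. If $c_i(A_i)$ were positive, the list of $B$ would be larger than that of $A$. Therefore $c_i(A_i)=0\le t_i$.

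In both cases, agent $i$ meets the condition for being $t$-bounded.
\end{proof}

Unlike the objectives used by \citet{ChenLiu}, each $f_i$ here depends on the whole instance through the caps and ranks.

To establish (S3), we use a cutting procedure. Suppose that each agent calls some sets \emph{small}, in such a way that the empty set is small and every subset of a small set is small. The other sets are \emph{large} for her. A chore $e$ is small or large according to whether $\{e\}$ is.

\begin{lemma}\label{lem:knife}
Let $s,p\ge1$ and $Y\subseteq\M$. Let $K$ be a set of $s(p-1)+1$ agents, none of whom has $p$ pairwise disjoint large subsets of $Y$. Then, for some $1\le q\le p$, the set $Y$ can be partitioned into pieces $P_1,\dots,P_q$ and a set $E$ of $q-1$ chores with the following property. There are pairwise disjoint teams $K_1,\dots,K_q\subseteq K$, with $|K_\ell|=s$ for $\ell<q$ and $|K_q|=1$, such that $P_\ell$ is small for every member of $K_\ell$.
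\end{lemma}

\begin{proof}
We use induction on $p$. If $Y$ is small for some agent in $K$, take $q=1$. This covers the case $p=1$.

Otherwise $p\ge2$, so $|K|>s$. Let $P_1\subseteq Y$ be an inclusion-maximal set that is small for at least $s$ agents of $K$. Then $P_1\ne Y$, so we can pick $e\in Y\setminus P_1$. At most $s-1$ agents of $K$ find $P_1+e$ small, and all of them find $P_1$ small. Choose a team $K_1$ of $s$ agents who find $P_1$ small, including all those who find $P_1+e$ small. Put $e$ into $E$.

The other $s(p-2)+1$ agents find $P_1+e$ large. So none of them has $p-1$ pairwise disjoint large subsets of $Y\setminus(P_1+e)$, and the induction hypothesis applies.
\end{proof}

\section{Approximate PROP1 and PO for superadditive costs}
\label{sec:prop1}

Our first theorem assumes nothing about the costs beyond monotonicity.

\begin{theorem}\label{thm:ordinal}
Let the costs be monotone, and let $t_i=\mu_i^{\lceil n/2\rceil}$. Then there is a separation for $t$. Consequently, for a suitable objective, every leximin allocation is $t$-bounded and PO.
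\end{theorem}

\begin{proof}
Let $d=\lceil n/2\rceil$. Consider the pairs $(R,T)$ that satisfy (S2) and
\[
|R|=2(d-|T|)-1 .
\]
Since $2d-1\le n$, there is such a pair with $T=\emptyset$. Choose one with $|T|$ as large as possible. It satisfies (S1), because $n-|R|\ge2|T|$. It remains to prove (S3). Let $p=d-|T|\ge1$ and $Y=\M\setminus T$.

We first claim that
\begin{equation}\label{eq:expansion}
\bigl|\{i\in R: i\text{ can afford some chore of }S\}\bigr|\ge2|S|
\qquad\text{for all }S\subseteq Y\text{ with }|S|\le p-1 .
\end{equation}
Suppose that $S$ violates this. Since $2|S|<|R|$, we can delete from $R$ exactly $2|S|$ agents, including all those who can afford a chore of $S$. Adding $S$ to $T$ then contradicts the choice of $(R,T)$.

Call a set small for an agent if she can afford it. An agent in $R$ finds each of the $d-p$ chores in $T$ large. By \eqref{eq:packing}, she has no $p$ pairwise disjoint large subsets of $Y$. Since $|R|=2(p-1)+1$, Lemma~\ref{lem:knife} applies with $s=2$ and $K=R$. It gives pieces $P_1,\dots,P_q$ and a set $E$ of at most $p-1$ chores.

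Form a bipartite graph with the pieces and the chores of $E$ on one side and the agents of $R$ on the other. Join each piece or chore to the agents who can afford it. Consider any $a$ pieces and $b$ chores of $E$.
\begin{itemize}
\item If $a>b$, the teams of these pieces provide at least $2a-1\ge a+b$ neighbors.
\item If $a\le b$, then by \eqref{eq:expansion} the chores have at least $2b\ge a+b$ neighbors.
\end{itemize}
By Hall's theorem, the pieces and the chores of $E$ can all be given to distinct agents of $R$ who can afford them. This proves (S3), and Lemma~\ref{lem:leximin} gives the last claim.
\end{proof}

Let
\[
\alpha_n=\frac{n}{\lceil n/2\rceil}=
\begin{cases}
2&\text{if $n$ is even,}\\
2-\frac{2}{n+1}&\text{if $n$ is odd.}
\end{cases}
\]

\begin{theorem}\label{thm:prop1}
For any $n$ agents with superadditive costs, there is an $\alpha_n$-PROP1 and PO allocation. If the costs also have nonzero marginals, there is an $\alpha_n$-PROPX and PO allocation.
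\end{theorem}

\begin{proof}
Take an allocation $A$ from Theorem~\ref{thm:ordinal} and an agent $i$. Suppose that $c_i(A_i)\le\mu_i^{\lceil n/2\rceil}$. Superadditivity gives $c_i(A_i)\le\alpha_n\,c_i(\M)/n$, before any chore is removed.

Otherwise $c_i(A_i)=c_i(e)$ for some $e\in A_i$. Then $c_i(A_i-e)\le c_i(A_i)-c_i(e)=0$. With nonzero marginals, $e$ is her only chore.
\end{proof}

The same argument gives a weaker bound for unequal shares. Let $H_n=\sum_{r=1}^n1/r$.

\begin{corollary}\label{cor:weighted}
Let the costs be superadditive, and let $b_1\ge\dots\ge b_n>0$ be shares that sum to $1$. There is a PO allocation that is $t$-bounded for $t_i=2H_n\,b_i\,c_i(\M)$.
\end{corollary}

\begin{proof}
Some $r$ satisfies $rb_r\ge1/H_n$, since otherwise the shares would sum to less than $1$. Give the first $r$ agents the thresholds $\mu_i^{\lceil r/2\rceil}\le2c_i(\M)/r\le t_i$, and give the others the threshold $0$. The proof of Theorem~\ref{thm:ordinal}, applied to the first $r$ agents, gives a separation. It remains a separation when the other agents are added, so Lemma~\ref{lem:leximin} applies.
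\end{proof}

\subsection{Limitations of Pareto-optimal allocations}

Exact PROP1 alone is always attainable for superadditive costs. To see this, call a set small for agent $i$ if it costs her at most $c_i(\M)/n$. Apply Lemma~\ref{lem:knife} with $s=1$ and $p=n$, and give the chores of $E$ to distinct agents. The next theorem shows that $\alpha_n$ is exactly the loss caused by requiring PO.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $\alpha<\alpha_n$, there is an instance with $n$ identical superadditive cost functions in which no allocation is both $\alpha$-PROP1 and PO. If $\alpha<n/(\lfloor n/2\rfloor+1)$, the costs can be chosen to have nonzero marginals. For odd $n$, the two bounds coincide.
\end{theorem}

\begin{proof}
Let $\M$ be the disjoint union of a set $U$ of three chores and a set $F$ of $n-1$ chores. Let $\varepsilon>0$ be small.

\medskip\noindent\textbf{Case 1: $\alpha<n/(\lfloor n/2\rfloor+1)$.}
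Every agent has the cost function
\[
c(S)=\Bigl\lfloor\frac{|S|}{2}\Bigr\rfloor+\varepsilon h(S),
\qquad
h(S)=\begin{cases}|S|&\text{if }S\subseteq U,\\ |S|^2&\text{otherwise.}\end{cases}
\]
Both terms are superadditive, and $h$ has nonzero marginals. We have $c(\M)=\lfloor n/2\rfloor+1+\varepsilon(n+2)^2$, so $\alpha\,c(\M)/n<1$ when $\varepsilon$ is small enough.

Let $A$ be $\alpha$-PROP1. Any two chores together cost more than $1$, so every bundle has at most two chores. As there are $n+2$ chores, at least two bundles are pairs. At most one of these lies inside $U$. Hence some agent $i$ holds a pair that does not, and she pays $1+4\varepsilon$.

Give her $U$ instead, which costs $1+3\varepsilon$. This leaves $|U\setminus A_i|=|A_i\setminus U|+1$ vacancies in the other bundles. Fill all but one of them with the chores of $A_i\setminus U$. If some agent held a pair inside $U$, leave the unfilled vacancy in her bundle. None of the other bundles has grown, and each one that is still a pair already cost $1+4\varepsilon$. All single chores cost the same. So no other agent pays more than before, and $A$ is not PO.

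\medskip\noindent\textbf{Case 2: $n$ is even and $\alpha<2$.}
Fix $x\in F$. Let $g(S)$ be the number of two-element subsets of $S$ that meet $F$. Every agent has the superadditive cost function
\[
c(S)=\Bigl\lfloor\frac{|S-x|}{2}\Bigr\rfloor+\varepsilon g(S).
\]
Here $c(\M)=n/2+\varepsilon g(\M)$, so again $\alpha\,c(\M)/n<1$ for small $\varepsilon$.

Let $A$ be PO. There are $n+1$ chores other than $x$, so some agent $i$ holds two of them and pays at least $1$. Consider giving $U$ to agent $i$ and one chore of $F$ to each other agent. Then $i$ pays $1$ and the others pay $0$. Since $A$ is PO, it has exactly these costs.

It follows that $g(A_j)=0$ for every $j$. Each chore of $F$ is therefore alone in its bundle, and $A_i=U$. After removing any one chore, agent $i$ still pays $1$. So $A$ is not $\alpha$-PROP1.
\end{proof}

For large $n$, the factor $2$ remains necessary even if each agent may drop $k$ chores, where $1\le k=o(n)$. Take $|F|=n-1$ and $|U|=a=\lceil\sqrt{kn}\,\rceil$. Let a single chore of $F$ cost $0$, let a set $S\subseteq U$ cost $|S|/(a+1)$, and let every other set $S$ cost $|S|/2$. This function is superadditive. A bundle that combines a chore of $F$ with another chore costs at least $1>c(U)$. As in Case~2, every PO allocation therefore gives all of $U$ to one agent. After dropping $k$ chores she pays $1-o(1)$, while her proportional share is $1/2+o(1)$.

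\section{Max-min shares, epistemic EFX and PO}
\label{sec:efx}

Theorem~\ref{thm:ordinal} compares each bundle with a partition into $\lceil n/2\rceil$ parts. To obtain envy-based guarantees, we need partitions into $n$ parts. We can then no longer give up two agents for each chore that is set aside. Instead, we allow an agent to take a small set together with one small chore. The difficulty is that a chore may be affordable without being small. Such a chore cannot be put into $T$, and its holder may have no room for anything else. We handle these chores with a second matching.

\begin{theorem}\label{thm:twoslot}
Let the costs be monotone, and let each agent have a family of small sets as in Section~\ref{sec:caps}. Suppose that no agent has $n$ pairwise disjoint large sets. Let $t_i\ge0$ satisfy $c_i(S+e)\le t_i$ whenever $S$ and $\{e\}$ are both small for $i$. Then there is a separation for $t$. Consequently, for a suitable objective, every leximin allocation is $t$-bounded and PO.
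\end{theorem}

\begin{proof}
Every small set $S$ is affordable. This is clear if $S$ is empty, and otherwise we can take $e\in S$ in the hypothesis.

\medskip\noindent\textbf{Step 1: choosing $(R,T)$.}
Consider the pairs $(R,T)$ that satisfy (S2), $R\ne\emptyset$ and $|R|+|T|=n$. The pair $(\N,\emptyset)$ is one of them. Choose one with $|T|$ as large as possible, and let $r=|R|$ and $Y=\M\setminus T$. It remains to prove (S3).

Let $G$ be the bipartite graph that joins each chore of $Y$ to the agents of $R$ who can afford it. Every $S\subseteq Y$ with $|S|\le r-1$ has at least $|S|$ neighbors in $G$. Otherwise we could add $S$ to $T$ and delete from $R$ exactly $|S|$ agents, including all neighbors of $S$. By Hall's theorem,
\begin{equation}\label{eq:matchable}
\text{every set of at most $r-1$ chores of $Y$ is covered by a matching in $G$.}
\end{equation}

\medskip\noindent\textbf{Step 2: assigning large but affordable chores.}
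Consider the pairs $(W,Q)$, with $W\subsetneq R$ and $Q\subseteq Y$, such that
\begin{itemize}
\item $G$ contains a perfect matching between $W$ and $Q$, and
\item every chore of $Q$ is large for every agent of $R\setminus W$.
\end{itemize}
The pair $(\emptyset,\emptyset)$ is one of them. Choose one with $|Q|$ as large as possible, and give the chores of $Q$ to the agents of $W$ according to the matching. Let $K=R\setminus W$ and $p=|K|\ge1$.

The $n-p$ chores of $T\cup Q$ are large for every agent in $K$. So no agent in $K$ has $p$ pairwise disjoint large subsets of $Y\setminus Q$. By Lemma~\ref{lem:knife} with $s=1$, we can give each agent in $K$ a small, possibly empty, subset of $Y\setminus Q$ so that the set $E$ of remaining chores has $|E|\le p-1$.

\medskip\noindent\textbf{Step 3: assigning the remaining chores.}
We claim that the chores of $E$ can be given to distinct agents of $K$ who find them small. Every agent in $K$ then holds a small set and at most one further small chore, which proves (S3).

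Suppose that the claim fails. Let $S\subseteq E$ be an inclusion-minimal set that violates Hall's condition, and let $\Gamma$ be the set of agents in $K$ who find some chore of $S$ small. Fix $e\in S$. By minimality, $|\Gamma|=|S|-1$, and $S-e$ can be matched onto $\Gamma$ so that every chore is small for its agent. Together with the matching from Step~2, this is a perfect matching in $G$ between $W\cup\Gamma$ and $(Q\cup S)-e$.

We have $|Q\cup S|\le|W|+p-1=r-1$. By \eqref{eq:matchable}, this matching is not maximum in the subgraph of $G$ between $R$ and $Q\cup S$. Augmenting it along a path keeps every matched agent matched. We obtain a perfect matching between $Q\cup S$ and a set $W'\supseteq W\cup\Gamma$ of at most $r-1$ agents.

Every agent of $R\setminus W'$ lies in $K\setminus\Gamma$, so she finds every chore of $Q\cup S$ large. The pair $(W',Q\cup S)$ thus contradicts the choice of $(W,Q)$. This proves the claim, and Lemma~\ref{lem:leximin} completes the proof.
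\end{proof}

\subsection{Subadditive costs}

For subadditive costs, the proportional share admits no constant-factor guarantee even up to one chore \citep{LWZ}. The max-min share is a natural replacement. Indeed, for $\alpha\ge1$, every allocation that is $\alpha$-EFX for agent $i$ satisfies $c_i(A_i-e)\le\alpha\mu_i^n$ for all $e\in A_i$.

\begin{theorem}\label{thm:subadditive}
For any $n$ agents with monotone subadditive costs, there is a PO allocation $A$ in which every agent $i$ has $c_i(A_i)\le2\mu_i^n$ or $c_i(A_i)=c_i(e)$ for some $e\in A_i$. For every $n\ge2$, the factor $2$ cannot be lowered, even if the costs are identical and submodular and each agent may first drop one chore.
\end{theorem}

\begin{proof}
Call a set small for agent $i$ if it costs her at most $\mu_i^n$. By \eqref{eq:packing} and subadditivity, Theorem~\ref{thm:twoslot} applies with $t_i=2\mu_i^n$.

For the lower bound, take $n+1$ chores and $c(S)=\min\{|S|,2\}$. Every max-min share is $1$, and every single chore costs $1$. In any allocation some agent pays $2$, and she can take all the other chores at no extra cost. So every PO allocation gives all chores to one agent. She still pays $2$ after dropping one of them.
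\end{proof}

\subsection{Additive costs}

For additive costs, we choose thresholds so that any bundle within the threshold leaves enough work for all the other agents. The threshold $2\mu_i^n$ does not suffice for this. With $n$ equal chores, it allows an agent to take two, which leaves someone with none.

\begin{theorem}\label{thm:eefx}
For any $n$ agents with positive additive costs, there is an allocation that is $2$-PROPX, $4$-epistemic EFX and PO.
\end{theorem}

\begin{proof}
Fix an agent and omit her index. For $Z\subseteq\M$ with $|Z|\le n-1$, define
\[
\lambda(Z)=\frac{c(\M\setminus Z)}{n-|Z|},
\qquad
\tau(Z)=
\begin{cases}
\lambda(Z)&\text{if }|Z|=n-1,\\[2pt]
\lambda(Z)+\max_{e\in\M\setminus Z}c(e)&\text{if }|Z|\le n-2,
\end{cases}
\]
where an empty maximum is $0$. Her threshold is $t=\min_Z\tau(Z)$.

Let $Z$ attain this minimum. Call $S$ small if $S\cap Z=\emptyset$ and $c(S)\le\lambda(Z)$. Among pairwise disjoint large sets, at most $|Z|$ meet $Z$, and at most $n-|Z|-1$ avoid it. If $S$ and $\{e\}$ are small, then $c(S+e)\le\tau(Z)$; when $|Z|=n-1$, this is because $S+e\subseteq\M\setminus Z$. So Theorem~\ref{thm:twoslot} gives a PO allocation in which each agent does a single chore or pays at most her threshold.

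An agent with at most one chore satisfies both fairness conditions. For the other agents, the following two claims suffice.

\medskip\noindent\textbf{Claim 1: $t\le2c(\M)/n$.}
Choose $Z$ to minimize $\lambda(Z)$. Then $\lambda(Z)\le\lambda(\emptyset)=c(\M)/n$. If $|Z|\le n-2$, no chore outside $Z$ costs more than $\lambda(Z)$, because adding such a chore to $Z$ would lower $\lambda$. In either case, $\tau(Z)\le2\lambda(Z)$.

\medskip\noindent\textbf{Claim 2: if $0<c(U)\le t$, then $\M\setminus U$ can be partitioned into $n-1$ bundles that each cost at least $c(U)/4$.}
Scale the costs so that $c(U)=4$, and suppose that the claim fails. Then $\M\setminus U$ does not contain $n-1$ pairwise disjoint sets of cost at least $1$. Let $H$ be the set of chores outside $U$ that cost at least $1$, and let $p=n-|H|\ge2$.

Each chore outside $U\cup H$ costs less than $1$. From these chores, repeatedly remove an inclusion-minimal set of cost at least $1$. Each removed set costs less than $2$, at most $p-2$ sets are removed, and the remainder costs less than $1$. Hence
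\[
c(\M\setminus H)<4+2(p-2)+1=2p+1 .
\]
List the chores of $\M\setminus H$ as $e_1,e_2,\dots$ in nonincreasing order of cost. Let $x=c(e_1)$ and $y=c(e_2)$, with $y=0$ if $e_2$ does not exist. In each of the following cases, we find a set $Z$ with $\tau(Z)<4$.
\begin{enumerate}
\item If $p=2$ and $x\le1$, then $\tau(H)<5/2+1<4$.
\item If $p=2$ and $x>1$, then $\tau(H+e_1)<5-1=4$.
\item If $p\ge3$ and $x\le5/3$, then $\tau(H)<\frac{2p+1}{p}+\frac53\le4$.
\item If $p\ge3$, $x>5/3$ and $y\le4/3$, then $\tau(H+e_1)<\frac{2p-2/3}{p-1}+\frac43\le4$.
\item If $p\ge3$, $x>5/3$ and $y>4/3$, let $Z=H+e_1+e_2$. Both $e_1$ and $e_2$ lie in $U$, and together they cost more than $3$. So $c(\M\setminus Z)<2p-2$, and every chore outside $Z$ costs less than $1$. For $p=3$, this gives $\tau(Z)=c(\M\setminus Z)<4$. For $p\ge4$, it gives $\tau(Z)<\frac{2p-2}{p-2}+1\le4$.
\end{enumerate}
Thus $t<4=c(U)$, a contradiction.
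\end{proof}

If some chores cost $0$, the same proof works under the convention that PROPX and EFX remove only chores of positive cost. In that setting, an agent who exceeds her threshold holds exactly one such chore.

\section{Conclusion and future work}

With caps and priorities taken from a separation, the generalized leximin solution gives exact Pareto-optimality and approximate fairness for any number of agents. For superadditive costs, the best PROP1 factor compatible with PO is exactly $n/\lceil n/2\rceil$. For subadditive costs, the best factor for the max-min share, in the sense of Theorem~\ref{thm:subadditive}, is exactly $2$.

Our results do not settle three natural questions. First, the lower bound of Theorem~\ref{thm:lower} uses costs that are not supermodular. Is exact PROP1 compatible with PO for supermodular costs and every $n$? Second, Theorem~\ref{thm:eefx} lets each agent rearrange the bundles of the others, and we do not claim that its constants are optimal. For positive additive costs, is some constant-factor approximation of EFX itself compatible with PO? Third, is the logarithmic loss for unequal shares in Corollary~\ref{cor:weighted} necessary?

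\begin{thebibliography}{99}

\bibitem[Aigner-Horev and Segal-Halevi(2022)]{AHS}
E.~Aigner-Horev and E.~Segal-Halevi.
Envy-free matchings in bipartite graphs and their applications to fair division.
\emph{Information Sciences}, 587:164--187, 2022.

\bibitem[Andersen et~al.(2025)]{Andersen}
M.~J. Andersen, I.~Caragiannis, A.~B. Ipsen, and A.~S{\o}ltoft.
Computing approximately proportional allocations of indivisible goods: Beyond additive and monotone valuations.
arXiv:2508.12453, 2025.

\bibitem[Aziz and Li(2026)]{AzizLi}
H.~Aziz and B.~Li.
On the incompatibility of weighted PROPX and Pareto optimality for indivisible chores.
arXiv:2608.16130, 2026.

\bibitem[Aziz et~al.(2020)]{AMS}
H.~Aziz, H.~Moulin, and F.~Sandomirskiy.
A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation.
\emph{Operations Research Letters}, 48(5):573--578, 2020.

\bibitem[Aziz et~al.(2024)]{Aziz24}
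H.~Aziz, B.~Li, H.~Moulin, X.~Wu, and X.~Zhu.
Almost proportional allocations of indivisible chores: Computation, approximation and efficiency.
\emph{Artificial Intelligence}, 331:104118, 2024.

\bibitem[Barman et~al.(2023)]{Barman}
S.~Barman, V.~V. Narayan, and P.~Verma.
Fair chore division under binary supermodular costs.
In \emph{AAMAS}, 2023.

\bibitem[Bogomolnaia and Moulin(2023)]{BM}
A.~Bogomolnaia and H.~Moulin.
Guarantees in fair division: General or monotone preferences.
\emph{Mathematics of Operations Research}, 48(1), 2023.

\bibitem[Caragiannis et~al.(2019)]{Caragiannis19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem[Caragiannis et~al.(2023)]{Caragiannis23}
I.~Caragiannis, J.~Garg, N.~Rathi, E.~Sharma, and G.~Varricchio.
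New fairness concepts for allocating indivisible items.
In \emph{IJCAI}, 2023.

\bibitem[Chandramouleeswaran and Nimbhorkar(2026)]{CN}
H.~Chandramouleeswaran and P.~Nimbhorkar.
Approximate envy-freeness and Pareto optimality beyond additivity.
arXiv:2607.18220, 2026.

\bibitem[Chen and Liu(2020)]{ChenLiu}
X.~Chen and Z.~Liu.
The fairness of leximin in allocation of indivisible chores.
arXiv:2005.04864, 2020.

\bibitem[Christoforidis and Santorinaios(2024)]{CS}
V.~Christoforidis and C.~Santorinaios.
On the pursuit of EFX for chores: Non-existence and approximations.
In \emph{IJCAI}, 2024.

\bibitem[Conitzer et~al.(2017)]{Conitzer}
V.~Conitzer, R.~Freeman, and N.~Shah.
Fair public decision making.
In \emph{EC}, pages 629--646, 2017.

\bibitem[Eckart et~al.(2024)]{Eckart}
O.~Eckart, A.~Psomas, and P.~Verma.
On the fairness of normalized $p$-means for allocating goods and chores.
arXiv:2402.14996, 2024.

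\bibitem[Garg and Murhekar(2026)]{GM}
J.~Garg and A.~Murhekar.
Existence of 2-EFX allocations of chores. 2026.

\bibitem[Garg et~al.(2025)]{GMQ}
J.~Garg, A.~Murhekar, and J.~Qin.
Constant-factor EFX exists for chores.
In \emph{STOC}, 2025.

\bibitem[He and Tao(2026)]{HeTao}
W.~He and B.~Tao.
EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence.
arXiv:2606.08872, 2026.

\bibitem[Li et~al.(2022)]{LWZ}
B.~Li, F.~Wang, and Y.~Zhou.
Fair allocation of indivisible chores: Beyond additive costs.
arXiv:2205.10520, 2022.

\bibitem[Mahara(2026)]{Mahara}
R.~Mahara.
Existence of fair and efficient allocation of indivisible chores.
In \emph{SODA}, pages 6742--6766, 2026.

\bibitem[Steinhaus(1948)]{Steinhaus}
H.~Steinhaus.
The problem of fair division.
\emph{Econometrica}, 16:101--104, 1948.

\end{thebibliography}

\end{document}
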